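# Agreement of Explanations: A sharp inequality for Generalized Integrated Gradients on diverse ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Integrated Gradients (GIG; Merrill et al., 2019) explains trees, neural networks and their compositions by one rule. It uses a model's gradients and jumps, and these can differ completely between models with nearly equal scores. We prove that the resulting explanations nevertheless agree. For any two models of mixed type, the mean squared distance between their GIG vectors is at most $C\varepsilon W\sigma^{-3/2}$. Here $\varepsilon$ is the root mean square difference of their scores along the paths, $W$ bounds the slopes and jumps of that difference, and $\sigma$ is the level of Gaussian noise in the features. The features may otherwise be arbitrarily dependent. The constant does not depend on the dimension, and the bound is sharp in all three parameters. A second inequality, suited to deep trees, depends only logarithmically on $W$. We deduce that GIG is, almost everywhere, the only local credit assignment method that is stable under approximation of the model. We also find the minimax rate at which its values can be learned from data.

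## 1 Introduction

Suppose a lender replaces a neural network by a tree ensemble that gives almost the same scores. Will applicants be given almost the same reasons? If not, the reasons reflect how the model was built more than what it has learned.

Merrill et al. (2019) made it possible to ask this of a path method. Their GIG extends Integrated Gradients (IG; Sundararajan et al., 2017), an instance of the value of Aumann and Shapley (1974), to compositions of trees and networks. It follows the segment from a reference point $s$ to an input $e$, integrates the partial derivatives, and gives each jump to the feature whose threshold was crossed. They tabulate the credits of a network and a forest side by side.

To our knowledge, no theorem says that such numbers are comparable, and there is reason for doubt. A tree has zero gradient almost everywhere, however well it fits a network. Gradient-based explanations can also be altered while predictions barely change (Heo et al., 2019; Anders et al., 2020).

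In this paper we prove that the numbers are comparable for most pairs $(s,e)$, and we determine the worst case up to an absolute constant. For any two mixed models $f$ and $g$,

$$\mathbb E\,\big|\mathrm{GIG}(f,s,e)-\mathrm{GIG}(g,s,e)\big|^2\;\le\;C\,\sigma^{-3/2}\,\varepsilon(f-g)\,W(f-g).$$

Nothing is assumed about second derivatives, the placement of splits, or training. Together with a companion inequality, this has three consequences.

1. The errors of a tree that approximates a network accumulate like the square root of the number of leaves visited, up to a logarithm, even if the tree is chosen adversarially.
2. Four basic axioms and stability under approximation characterize GIG almost everywhere, with no symmetry axiom and no appeal to IG.
3. With $N$ noisy samples in dimension $n$, the minimax squared error for explanations is of order $N^{-1/(n+2)}$. For predictions it is $N^{-2/(n+2)}$.

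Throughout, $|\cdot|$ is the Euclidean norm, $C$ and $c$ are positive absolute constants, and $C_n,c_n$ depend only on $n$.

## 2 Background

### 2.1 Mixed models and their credit

We scale the features to the range $[0,1]$, and models clip inputs that fall outside it. Write $\bar x$ for the vector $x$ with each coordinate clipped to $[0,1]$.

**Definition 1 (Mixed model).** Choose finitely many *thresholds* in $[0,1]$ on each axis. They cut the axis into intervals that are open on the left and, if bounded above, closed on the right. Products of these intervals are *cells*. A function $f:\mathbb R^n\to\mathbb R$ is a *mixed model* if, for some choice of thresholds, it is a Lipschitz function of $\bar x$ on each cell. It is a *tree* if it is constant on each cell.

This includes the models $g(\bar x,D(x))$ of Merrill et al., with $D$ a vector of tree outputs and $g$ Lipschitz.

Put $v=e-s$ and $x(t)=s+tv$ for $0\le t\le 1$. Call $(s,e)$ *generic* for $f$ if no endpoint lies on a threshold hyperplane, no point of the segment lies on two of them, and $f$ is differentiable at $x(t)$ for almost every $t$. By the theorems of Rademacher and Fubini, almost every pair is generic. We therefore never need the rule of Merrill et al. for corners.

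**Definition 2 (GIG).** For a generic pair and an interval $I\subseteq[0,1]$, let

$$G_i(I)=\int_I v_i\,\partial_i f(x(t))\,dt+\sum_{t}\big(f(x(t+))-f(x(t-))\big),$$

where the sum is over the times in $I$ at which feature $i$ crosses a threshold. Then $\mathrm{GIG}(f,s,e)=G([0,1])$. The *gross credit* $U(I)$ is obtained by taking absolute values of the integrand and of each jump, and then summing over $i$.

GIG is linear in $f$, and equals IG when $f$ is continuous. For fixed $t_1<t_2$ and almost every pair, it is efficient on $[t_1,t_2]$:

$$\sum_i G_i([t_1,t_2])=f(x(t_2))-f(x(t_1)).\tag{1}$$

We measure slopes and jumps on a common scale.

**Definition 3 (Budget).** A *budget* for $f$ is a number $L\ge0$ and finite measures $\nu_1,\dots,\nu_n$ on $[0,1]$ such that, for all $x,y$,

$$|f(x)-f(y)|\le L\|\bar x-\bar y\|_\infty+\sum_i\nu_i\big([\min(x_i,y_i),\max(x_i,y_i))\big).\tag{2}$$

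Write $J=\sum_i\nu_i([0,1])$. Let $W(f)$ be the infimum of $L+J$ over all budgets.

Changing one coordinate at a time shows that every mixed model has a budget. The main cases are these.

- For a Lipschitz network, take $\nu_i=0$.
- For a tree, take $L=0$ and put at each threshold an atom equal to the largest jump across it. A monotone ramp in one feature costs the same as a step of equal height, however steep it is.
- If $\psi$ is $\ell_j$-Lipschitz in its $j$th argument, then $W(\psi(f_1,\dots,f_k))\le\sum_j\ell_jW(f_j)$. This covers sums, nonlinear stacks, and the passage from margin space to rank space through a smoothed empirical distribution function.

### 2.2 Comparing two models on a population

**Definition 4 (Smooth pair).** Let $0<\sigma\le1$. A random pair is *$\sigma$-smooth* if

$$s=s^0+\sigma Z,\qquad e=e^0+\sigma Z'.$$

The *centers* $(s^0,e^0)$ may have any joint law on $[0,1]^{2n}$. The vectors $Z,Z'$ are standard Gaussian, independent of each other and of the centers. For a mixed model $h$, put

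$$\varepsilon(h)^2=\mathbb E\Big[h(s)^2+h(e)^2+\int_0^1h(x(t))^2\,dt\Big].$$

The centers could be two rows of any scaled data set. The noise is part of the population: GIG is computed once, at the realized pair, with no averaging. The quantity $\varepsilon(f-g)$ can be estimated from scores alone.

## 3 Some difficult pairs of models

By linearity, comparing $f$ with $g$ amounts to explaining $h=f-g$. Two examples limit what a theorem can say. The first shows that it cannot hold at every pair.

**Example 5 (Checkerboard).** Let $n=2$, let $k$ be a multiple of 8, and let $a>0$ and $0<\ell\le\frac12$. Cut $Q=(\frac{1-\ell}2,\frac{1+\ell}2]^2$ into $k^2$ cells of side $\eta=\ell/k$. Let $h=(-1)^{p+q}a$ on the cell in column $p$ and row $q$, and let $h=0$ outside $Q$. Then $W(h)\le4ak$.

Take a generic segment on which both coordinates increase and $x_1$ runs through all of $[\frac{1-\ell}2,\frac{1+\ell}2]$. Suppose that while $x_1$ is in this range,

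$$|x_2-x_1|\le\ell/4\quad\text{and}\quad x_2-x_1\notin\eta\mathbb Z.\tag{3}$$

Inside $Q$, the number $p-q$ then takes only two consecutive values. Each crossing by feature 1 raises it, so all these crossings carry the same jump, $2a$ or $-2a$. There are at least $k/2-1$ of them. The boundary of $Q$ contributes at most $2a$ in absolute value. Hence

$$|\mathrm{GIG}_1(h,s,e)|\ge a(k-4)\ge ak/2.\tag{4}$$

With $a=1/(4k)$ and $k$ large, $h$ is uniformly tiny and $W(h)\le1$, yet it moves a credit by at least $1/8$.

The second example shows why $\varepsilon$ must include the interior of the segment.

**Example 6 (Agreement on the data only).** Let $\sigma=1$ and let both centers be $(\frac12,\dots,\frac12)$. Put $\phi(y)=(\frac12-|y-\frac12|)_+$ and $M(t)=\mathbb E\,\phi(x_2(t))$. For $0<t<1$ the variance of $x_2(t)$ is less than 1, so $M(t)>M(0)=M(1)$. Let

$$h(x)=\bar x_1\Big(\frac1{n-1}\sum_{i\ge2}\phi(x_i)-M(0)\Big).$$

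Then $W(h)\le2$ and $\mathbb E\,h(s)^2=\mathbb E\,h(e)^2\le1/(n-1)$. As $n\to\infty$, the law of large numbers gives

$$\mathrm{GIG}_1(h,s,e)\to v_1\int_0^1\mathbf 1\{0<x_1(t)<1\}\,(M(t)-M(0))\,dt$$

in mean square. This limit is nonzero with positive probability.

## 4 Intuitive description of the argument

Cut the segment into $m$ pieces, and ignore $\sigma$ for the moment. Each piece carries credit of order $W/m$ on average. If the pieces were uncorrelated and each had this typical size, the total would have mean square $W^2/m$.

Distant pieces are indeed nearly uncorrelated. Pinning the segment at one time still lets it swing at another. We can therefore integrate by parts at each time separately, which replaces both derivatives of $h$ by values of $h$. The correlations add up to $m\varepsilon^2$.

A single piece is harder, because one jump can make its credit far larger than $W/m$. Here we use efficiency. A short piece rarely contains large jumps in two different features. If only one feature jumps, its credit is essentially the change in $h$ across the piece, and this is small because $h$ is small.

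The total is $m\varepsilon^2+W^2/m$. The best choice of $m$ gives $\varepsilon W$.

## 5 The agreement inequalities

**Theorem 7 (Agreement).** *Let $(s,e)$ be $\sigma$-smooth, let $f,g$ be mixed models in any dimension, and put $h=f-g$. For every budget of $h$,*

$$\mathbb E\,|\mathrm{GIG}(f,s,e)-\mathrm{GIG}(g,s,e)|^2\le C\,\varepsilon(h)\Big(\frac L\sigma+\frac J{\sigma^{3/2}}\Big).$$

*The left side is also at most $C\min\{W(h)^2,\ \varepsilon(h)W(h)\sigma^{-3/2}\}$.*

A deep tree may have a huge budget even though each segment meets few of its leaves. The next result replaces the budget by the expected gross credit.

**Theorem 8 (Agreement for deep models).** *In the same setting, let $\delta=\sup|h|$ and let $V=\mathbb E\,U([0,1])$ be the expected gross credit of $h$. If $\delta V>0$, then*

$$\mathbb E\,|\mathrm{GIG}(f,s,e)-\mathrm{GIG}(g,s,e)|^2\le\frac{C\,\delta V}{\sigma}\log\Big(2+\frac{W(h)^2}{\delta V}\Big).$$

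**Theorem 9 (Sharpness).** *Let $n\ge2$.*

*(a) For all $\sigma\in(0,1]$ and $\varepsilon_0,W_0>0$, there are a $\sigma$-smooth pair and a tree $h$ with $\varepsilon(h)\le\varepsilon_0$, $W(h)\le W_0$ and*

$$\mathbb E\,|\mathrm{GIG}(h,s,e)|^2\ge c\min\{W_0^2,\ \varepsilon_0W_0\sigma^{-3/2}\}.$$

*(b) There are a 1-smooth pair and trees $h_k$ with $\delta=1$, $V\le4$, $W(h_k)\le2k$ and $\mathbb E\,|\mathrm{GIG}(h_k,s,e)|^2\ge c\log k$ for all large $k$.*

The proof has five steps.

1. We describe the direction of the segment given one of its points (Lemma 10).
2. We bound the credit of a single piece (Lemma 11).
3. We bound the correlation between distant pieces (Lemmas 12 and 13).
4. We add up the pieces, proving Theorems 7 and 8.
5. We construct the examples for Theorem 9.

In Sections 5.1–5.3 the centers are fixed, so the pairs $(s_i,e_i)$ are independent across $i$. The symbols $G$ and $U$ refer to $h$. We write

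$$u=e^0-s^0,\qquad x^0(t)=s^0+tu,\qquad r(t)=\sqrt{t^2+(1-t)^2}\in[2^{-1/2},1].$$

### 5.1 The direction of a random segment

**Lemma 10.** *Fix $t\in[0,1]$.*

*(a) Given $x(t)$, the vector $v$ is Gaussian with covariance $\kappa^2\,\mathrm{Id}$, where $\sigma\le\kappa\le\sqrt2\,\sigma$. Its mean $\mu$ satisfies $|\mu_i|\le1+|x_i(t)-x_i^0(t)|$.*

*(b) Let $P$ be a vector field with $\|P\|_1\le L$, and with $P_i(x)=0$ unless $x_i\in[0,1]$. Then $\mathbb E\big(\sum_i|v_iP_i(x(t))|\big)^2\le6L^2$.*

*(c) For $b\in[0,1]$ and an interval $I$, we have $\Pr(b\in x_i(I))\le2|I|/\sigma$.*

**Proof.** We have $\operatorname{Var}x_i(t)=\sigma^2r^2$, $\operatorname{Var}v_i=2\sigma^2$ and $\operatorname{Cov}(v_i,x_i(t))=\sigma^2(2t-1)$. Since $2r^2=1+(2t-1)^2$, Gaussian regression gives

$$\mu=u+\frac{2t-1}{r^2}\big(x(t)-x^0(t)\big),\qquad\kappa=\frac\sigma r.$$

The same identity gives $|2t-1|\le r^2$, which proves (a).

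If $x_i(t)\in[0,1]$, then (a) gives $\mathbb E[v_i^2\mid x(t)]\le4+2=6$. Minkowski's inequality, conditionally on $x(t)$, proves (b).

For (c), substitute $s_i=b-tv_i$, which has Jacobian $|v_i|$. With $p_t$ the density of $x_i(t)$, this gives Rice's formula

$$\Pr(b\in x_i(I))=\int_I p_t(b)\,\mathbb E\big[\,|v_i|\;\big|\;x_i(t)=b\big]\,dt\le\frac{\sqrt6\,|I|}{\sqrt\pi\,\sigma}.\qquad\blacksquare$$

Fix a budget of $h$ and define $\Lambda(I)=\sum_i\mathbb E\,\nu_i(x_i(I))$. This is additive over adjacent intervals, because $\Pr(x_i(t)=b)=0$. By part (c),

$$\Lambda([0,1])\le J,\qquad\Lambda(I)\le2J|I|/\sigma.\tag{5}$$

### 5.2 Credit on a single piece

**Lemma 11.** *Let $I=[t_1,t_2]$ and $\Delta_I=h(x(t_2))-h(x(t_1))$. Then*

$$\mathbb E\,|G(I)|^2\le4\,\mathbb E\,\Delta_I^2+36L^2|I|^2+2\Lambda(I)^2.$$

*Moreover, $\mathbb E\,|G([0,1])|^2\le12L^2+2J^2$. For almost every pair in the unit cube, $|G([0,1])|\le L+J$.*

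**Proof.** Let $d_i$ be the density of the absolutely continuous part of $\nu_i$, and set

$$P_i(x)=\operatorname{sign}(\partial_ih(x))\,\big(|\partial_ih(x)|-d_i(x_i)\big)_+.$$

At almost every $x$ we may differentiate (2) in the direction $(\operatorname{sign}P_i(x))_i$. This gives $\|P(x)\|_1\le L$. Also $P_i(x)=0$ unless $x_i\in[0,1]$.

Write $G(I)=S+D$, where $S_i=\int_Iv_iP_i(x(t))\,dt$. By Lemma 10(b),

$$\mathbb E\,\|S\|_1^2\le6L^2|I|^2.$$

We have $|\partial_ih-P_i|\le d_i(x_i)$. By (2), a jump across $x_i=b$ has size at most $\nu_i(\{b\})$. Hence

$$|D_i|\le A_i:=\nu_i(x_i(I)).$$

In particular $|D|\le J$. This gives the second assertion. It also gives the third, because $\|S\|_1\le L$ when $\|v\|_\infty\le1$.

For the first assertion, efficiency (1) says that $\sum_iD_i=\Delta_I-\sum_iS_i$. Therefore

$$|D|^2=\Big(\sum_iD_i\Big)^2-\sum_{i\ne j}D_iD_j\le2\Delta_I^2+2\|S\|_1^2+\sum_{i\ne j}A_iA_j.$$

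Each $A_i$ depends only on $(s_i,e_i)$. The $A_i$ are thus independent, and the last sum has expectation at most $\Lambda(I)^2$. Now use $|G(I)|^2\le2\|S\|_1^2+2|D|^2$. ∎

### 5.3 Correlation between distant pieces

The following form of Gaussian integration by parts removes the dependence on dimension. It adapts the usual proof of the reverse Poincaré inequality (see Bakry et al., 2014).

**Lemma 12.** *Let $w$ be standard Gaussian in $\mathbb R^n$. Let $F$ be smooth and bounded, with bounded gradient. Let $p_1,\dots,p_n$ be $C^1$ functions on $\mathbb R$ with $|p_i(y)|+|\dot p_i(y)|\le K(1+y^2)$. Then*

$$\sum_i\big(\mathbb E[p_i(w_i)\,\partial_iF(w)]\big)^2\le CK^2\,\mathbb E\,F(w)^2.$$

**Proof.** The $i$th expectation equals $\mathbb E[F(w)\psi_i(w_i)]$, where $\psi_i(y)=yp_i(y)-\dot p_i(y)$. The variables $\psi_i(w_i)$ are independent and have mean zero, so they are orthogonal. Their $L^2$ norms are at most $CK$. Apply Bessel's inequality. ∎

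**Lemma 13.** *Let $I,I'$ be intervals at positive distance, and put $q(t)=\mathbb E\,h(x(t))^2$. Then*

$$\big|\mathbb E\langle G(I),G(I')\rangle\big|\le\frac C{\sigma^2}\int_I\int_{I'}\frac{q(t)+q(t')}{(t-t')^2}\,dt'\,dt\tag{6}$$

*and*

$$\big|\mathbb E\langle G(I),G(I')\rangle\big|\le\frac{C\sup|h|}{\sigma}\cdot\frac{|I'|}{\operatorname{dist}(I,I')}\cdot\mathbb E\,U(I).\tag{7}$$

**Proof.** *Reduction to smooth functions.* Let $h_\eta=h*\chi_\eta$, where $\chi_\eta$ is a smooth probability density supported in $[-\eta,\eta]^n$ and $\eta<1$. The distributional derivative of $h$ in direction $i$ is its pointwise derivative plus its jumps, carried by the threshold hyperplanes of feature $i$. When all $v_i\ne0$, it follows that

$$G^{h_\eta}(I;s,e)=\int G^h(I;s-y,e-y)\,\chi_\eta(y)\,dy.$$

For the pointwise derivative this is Fubini's theorem. For the jump across $\{z_i=b\}$, it is the substitution $y=x(t)-z$ with $z$ on that hyperplane, whose Jacobian is $|v_i|$. The same computation bounds $U^{h_\eta}(I)$ by the corresponding average of $U^h(I)$.

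The functions $G^h(I)$ and $U^h(I)$ are bounded by a constant, depending on $h$, times $1+|v|$. This bound is unaffected by the translations. Translation is continuous in $L^2_{\rm loc}$, and the pair has a Gaussian density. Hence, as $\eta\to0$, we have $G^{h_\eta}(I)\to G^h(I)$ in mean square and $\limsup\mathbb E\,U^{h_\eta}(I)\le\mathbb E\,U^h(I)$. Also $\sup|h_\eta|\le\sup|h|$, and $\mathbb E\,h_\eta(x(t))^2\to q(t)$ boundedly.

We may therefore assume that $h$ is smooth and bounded with bounded gradient, and that $\partial_ih(x)=0$ unless $x_i\in[-1,2]$.

Write $x=x(t)$, $x'=x(t')$ and $\tau=t'-t$. The correlation to be bounded is the integral over $I\times I'$ of

$$R(t,t')=\sum_i\mathbb E\big[v_i^2\,\partial_ih(x)\,\partial_ih(x')\big].$$

*Proof of (6).* Put $r=r(t)$ and $r'=r(t')$. The vectors

$$y=\frac{x-x^0(t)}{\sigma r},\qquad y'=\frac{x'-x^0(t')}{\sigma r'}$$

are standard Gaussian. Their coordinatewise correlation $\rho\ge0$ is the cosine of the angle between $(1-t,t)$ and $(1-t',t')$. The sine of that angle is $|\tau|/(rr')$, so

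$$\tau^2/2\le1-\rho\le4\tau^2.$$

Represent the two vectors as

$$y=\sqrt\rho\,z+\sqrt{1-\rho}\,w,\qquad y'=\sqrt\rho\,z+\sqrt{1-\rho}\,w',$$

with $z,w,w'$ independent and standard Gaussian. Given $z$, the points $x$ and $x'$ are independent. They are constants plus $\lambda w$ and $\lambda'w'$, where $\lambda=\sigma r\sqrt{1-\rho}$ and $\lambda'=\sigma r'\sqrt{1-\rho}$. Both numbers lie in $[\sigma|\tau|/2,\,1]$.

From $v=(x'-x)/\tau$ we obtain

$$v=u+\alpha\,(x-x^0(t))+\beta\,(w'-w),\qquad\alpha=\frac{r'-r}{\tau r},\quad\beta=\frac{\lambda'}\tau.$$

Here $|\beta|\le2$, and $|\alpha|\le\sqrt2$ because $|dr/dt|\le1$.

Choose a smooth function $\theta$ that is the identity on $[-2,2]$, with $|\theta|\le3$ and $|\dot\theta|\le1$. Wherever $\partial_ih(x)\ne0$, we have $v_i=a_i+\beta w_i'$, where

$$a_i=u_i+\alpha\,\theta(x_i-x_i^0(t))-\beta w_i.$$

Given $z$, this is a function of $w_i$ alone. It is bounded by $6+2|w_i|$, and its derivative is bounded by 4. Expanding the square and using conditional independence gives

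$$R(t,t')=\mathbb E\sum_{j=0}^2\binom2j\sum_i\mathbb E\big[a_i^{2-j}\partial_ih(x)\,\big|\,z\big]\;\mathbb E\big[(\beta w_i')^j\partial_ih(x')\,\big|\,z\big].$$

Apply Cauchy–Schwarz to the sum over $i$. Then apply Lemma 12 to each factor, using $\partial_ih(x)=\lambda^{-1}\partial_{w_i}[h(x)]$ and its analogue for $x'$. This yields

$$|R(t,t')|\le\frac C{\lambda\lambda'}\,\mathbb E\sqrt{\mathbb E[h(x)^2\mid z]\;\mathbb E[h(x')^2\mid z]}\le\frac{C\,(q(t)+q(t'))}{\sigma^2\tau^2}.$$

Integration gives (6).

*Proof of (7).* Condition on $x$, and write $v=\mu+\kappa\xi$ as in Lemma 10(a), with $\xi$ standard Gaussian. Since $x'=x+\tau v$, integration by parts in $\xi_i$ gives

$$\mathbb E[v_i^2\,\partial_ih(x')\mid x]=\frac1{\tau\kappa}\,\mathbb E\big[h(x')\,(\xi_iv_i^2-2\kappa v_i)\,\big|\,x\big].$$

The absolute value is at most $C\sup|h|\,(|\mu_i|+\kappa)^2/(\sigma|\tau|)$. Wherever $\partial_ih(x)\ne0$, we have $|\mu_i|+\kappa\le5$. We always have $|\mu_i|+\kappa\le C\,\mathbb E[\,|v_i|\mid x]$. Therefore

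$$|R(t,t')|\le\frac{C\sup|h|}{\sigma|\tau|}\sum_i\mathbb E\,|v_i\,\partial_ih(x(t))|.$$

Integration gives (7). ∎

### 5.4 Adding up the pieces

For any partition of $[0,1]$ into consecutive intervals $I_1,\dots,I_m$,

$$\mathbb E\,|G([0,1])|^2\le3\sum_j\mathbb E\,|G(I_j)|^2+\sum_{|j-k|\ge2}\mathbb E\langle G(I_j),G(I_k)\rangle.\tag{8}$$

**Proof of Theorem 7.** First keep the centers fixed, so that $\varepsilon^2=q(0)+q(1)+\int_0^1q$. Fix $m\ge1$ and put $t_0=0$, $t_m=1$. For $0<j<m$, choose $t_j$ within $1/(4m)$ of $j/m$ so that $q(t_j)$ is at most the average of $q$ over that window. Then $\sum_jq(t_j)\le2m\varepsilon^2$. The intervals $I_j=[t_{j-1},t_j]$ have lengths between $1/(2m)$ and $3/(2m)$.

We have $\sum_j\mathbb E\,\Delta_{I_j}^2\le4\sum_jq(t_j)$. By Lemma 11 and (5), the first sum in (8) is at most

$$C\Big(m\varepsilon^2+\frac{L^2}m+\frac{J^2}{\sigma m}\Big).$$

Nonadjacent intervals are at least $1/(2m)$ apart. By (6), the second sum is at most

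$$\frac C{\sigma^2}\int_0^1q(t)\,dt\int_{|\tau|\ge1/(2m)}\frac{d\tau}{\tau^2}\le\frac{Cm\varepsilon^2}{\sigma^2}.$$

With $B=L+J/\sqrt\sigma$, we have shown that

$$\mathbb E\,|G([0,1])|^2\le C\Big(\frac{m\varepsilon^2}{\sigma^2}+\frac{B^2}m\Big).\tag{9}$$

The right side is affine in $\varepsilon^2$. Averaging over the centers therefore proves (9) for every $\sigma$-smooth pair.

If $0<\varepsilon\le\sigma B$, take $m=\lceil\sigma B/\varepsilon\rceil$ to get the bound $C\varepsilon B/\sigma$. If $\varepsilon=0$, let $m\to\infty$. If $\varepsilon>\sigma B$, the second assertion of Lemma 11 gives the bound $12B^2\le12\varepsilon B/\sigma$.

That assertion also gives the bound $12(L+J)^2$ in every case. Taking the infimum over budgets completes the proof. ∎

**Proof of Theorem 8.** Fix the centers and use $m$ equal intervals. By (1), $\Delta_I^2\le2\delta\,U(I)$. Lemma 11 and (5) bound the first sum in (8) by $C(\delta V+(L+J)^2/(\sigma m))$. By (7), the second sum is at most

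$$\frac{C\delta}\sigma\sum_j\mathbb E\,U(I_j)\sum_{k:\,|k-j|\ge2}\frac1{|k-j|-1}\le\frac{C\delta V}\sigma\log(2m).$$

Average over the centers and take the infimum over budgets. This gives

$$\mathbb E\,|G([0,1])|^2\le\frac C\sigma\Big(\delta V\log(2m)+\frac{W(h)^2}m\Big).$$

Now take $m=1+\lfloor W(h)^2/(\delta V)\rfloor$. ∎

### 5.5 Sharpness

**Proof of Theorem 9.** Unused features can be added freely, so let $n=2$. Take the centers $(0,0)$ and $(1,1)$.

(a) Use the checkerboard of Example 5 with $k=8\lceil1/\sigma\rceil$, $a=W_0/(4k)$ and $\ell\le\sigma/2$. Note that $8/\sigma\le k\le16/\sigma$.

We first bound $\varepsilon(h)$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The density of $x_i(t)$ at $y$ is at most $\sqrt2\,\varphi_\sigma(y-t)$. Hence $\int_0^1\Pr(x(t)\in Q)\,dt\le C\ell^2/\sigma$. Each endpoint lies in $Q$ with probability at most $C\ell^2$, because $\varphi_\sigma(y)\le C$ for $|y|\ge\frac14$. Since $a\le W_0\sigma$, there is an absolute constant $C_0$ with

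$$\varepsilon(h)\le C_0W_0\,\ell\,\sigma^{1/2}.\tag{10}$$

Next we bound the probability of (4). With probability at least $c$, we have $|s_1|\le\sigma/8$ and $|e_1-1|\le\sigma/8$. Condition on such values, so that $\frac34\le v_1\le\frac54$. Let $t^*$ be the time at which $x_1=\frac12$, and put $y=x_2(t^*)-\frac12$. Consider the conditions

$$|y|\le\ell/8,\qquad\operatorname{dist}(y,\eta\mathbb Z)\ge\eta/4,\qquad|v_2-v_1|\le v_1/(4k).$$

They imply $v_2>0$. They also imply $|x_2-x_1-y|\le\eta/8$ while $|x_1-\frac12|\le\ell/2$. Hence (3) holds, and so does (4).

These conditions define a set of pairs $(y,v_2)$ of area $\ell v_1/(16k)\ge c\ell\sigma$. The map $(s_2,e_2)\mapsto(y,v_2)$ preserves area. On this set $|s_2|\le\sigma$ and $|e_2-1|\le\sigma$, so the density of $(s_2,e_2)$ is at least $c/\sigma^2$. Thus (4) holds with probability at least $c\ell/\sigma$, and

$$\mathbb E\,|\mathrm{GIG}(h,s,e)|^2\ge cW_0^2\,\ell/\sigma.$$

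Choose $\ell=\min\{\sigma/2,\ \varepsilon_0/(C_0W_0\sigma^{1/2})\}$ and use (10).

(b) Let $\sigma=1$ and $h_k(x)=\mathbf 1\{\lceil k\bar x_1\rceil>\lceil k\bar x_2\rceil\}$. Then $\delta=1$ and $W(h_k)\le2k$. The jump set consists of two rays and fewer than $2k$ axis-parallel edges of length $1/k$. Each edge is crossed with probability at most $1/k$, since at the crossing time the other coordinate has conditional density at most 1. So $V\le4$.

Suppose that $s_2\in(\frac18,\frac14)$, $e_2\in(\frac34,\frac78)$, $s_1=s_2-\alpha$ and $e_1=e_2+\beta$, with $\alpha,\beta\in(\frac1k,\frac18)$. All jumps credited to feature 1 are nonnegative. Feature 1 receives a unit jump at each of its thresholds crossed while $0<x_1-x_2<1/k$. The segment spends time $1/(k(\alpha+\beta))$ in this strip, and $v_1\ge\frac12$. Hence

$$\mathrm{GIG}_1(h_k,s,e)\ge\frac1{2(\alpha+\beta)}-1\ge\frac1{4(\alpha+\beta)}.$$

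The density of the pair is bounded below on this region. Integrating the square gives $c\log k$. ∎

## 6 Consequences

### 6.1 Trees that approximate networks

**Corollary 14.** *Let $(s,e)$ be $\sigma$-smooth, and let $g$ satisfy (2) with all $\nu_i=0$. Let $f$ be a tree with $K$ thresholds and $\sup|f-g|\le\delta$, where $\delta>0$. Let $T$ be the expected number of jumps of $f$ on the segment. Then*

$$\mathbb E\,|\mathrm{GIG}(f,s,e)-\mathrm{IG}(g,s,e)|^2\le\frac C\sigma\big(\delta L+\delta^2(T+1)\big)\log\Big(2+K+\frac L\delta\Big).$$

**Proof.** Since $g$ is continuous, every jump of $f$ has size at most $2\delta$. Hence $W(f-g)\le L+2\delta K$. By Lemma 10(b), $V\le\sqrt6\,L+2\delta(T+1)$. The bound in Theorem 8 increases with both $\delta V$ and $W$, so we may substitute these estimates. ∎

Up to the logarithm, the leaves contribute $\delta\sqrt T$ to the root mean square error. A bound of order $\delta T$ could not prove convergence for a nonconstant $g$, because $2\delta(T+1)\ge\mathbb E\,|g(e)-g(s)|$.

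### 6.2 Stability determines GIG

In a fixed dimension the Gaussian noise is unnecessary. Let $\|\cdot\|_2$ denote the norm of $L^2([0,1]^n)$.

**Corollary 15.** *Suppose $(s,e)$ takes values in $[0,1]^{2n}$ and has a density bounded by $H$. Then, for every mixed model $h$,*

$$\mathbb E\,|\mathrm{GIG}(h,s,e)|^2\le C_nH\,\|h\|_2\,W(h).$$

**Proof.** If $\|h\|_2\ge W(h)$, use the last assertion of Lemma 11. Otherwise (2) gives $\sup|h|\le\|h\|_2+W(h)\le2W(h)$.

Let $\tilde h=h\,\mathbf 1_{(0,1]^n}$. Adding atoms of mass $\sup|h|$ at 0 and 1 to each $\nu_i$ shows that $W(\tilde h)\le(1+4n)W(h)$. The two models have the same GIG for almost every pair in the cube.

Apply Theorem 7 to $\tilde h$, with $\sigma=1$ and both centers at 0. The density of that pair is at least $c_n$ on $[0,1]^{2n}$, and $\varepsilon(\tilde h)\le C_n\|h\|_2$. ∎

Merrill et al. point out that different continuous approximations of a jump can lead to different credits, and they use axioms to select one. Corollary 15 shows that no selection is needed when budgets stay bounded. Every such approximation in $L^2$ gives GIG as its mean square limit.

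We now prove a converse. A *method* assigns to each mixed model $f$ a measurable function $\Xi(f,\cdot,\cdot):(0,1)^{2n}\to\mathbb R^n$. Identities are required only for almost every pair.

**Definition 16 (Axioms).** A method is:

- **Efficient** if $\sum_i\Xi_i(f,s,e)=f(e)-f(s)$.
- **Linear** if it is linear in $f$.
- **Insensitive to null variables** if $\Xi_i(f,s,e)=0$ whenever $f$ does not depend on $x_i$.
- **Local** if $\Xi(f,s,e)=\Xi(g,s,e)$ whenever $f=g$ on a neighborhood of the segment.
- **Stable** if $\Xi(f_k,\cdot,\cdot)\to\Xi(f,\cdot,\cdot)$ in measure whenever $f_k\to f$ uniformly and $\sup_kW(f_k)<\infty$.

The first four are versions of axioms of Merrill et al., who call locality insensitivity to remote change.

**Theorem 17 (Uniqueness).** *GIG satisfies these five axioms. Any method that satisfies them equals GIG at almost every pair, for every mixed model.*

**Proof.** GIG satisfies the first four by Definition 2, and the fifth by Corollary 15. Let $\Xi$ satisfy all five.

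First let $f$ be a tree and let the pair be generic. The cells visited by the segment cover a neighborhood of it. On these cells, $f$ is a constant plus a sum of one-variable step functions, one for each crossing. Only finitely many such sums arise as the pair varies. By locality and linearity, we may explain each step separately. Efficiency and the null variable axiom give each step to its own feature, as Ward et al. (2020) observed for additive models. Thus $\Xi=\mathrm{GIG}$ on trees.

Now let $f$ be any mixed model, and fix a budget. Add the thresholds $0,1/k,\dots,1$ on every axis, and choose a representative point in each resulting interval. Let $f_k(x)$ be the value of $f$ when each coordinate of $x$ is replaced by its representative. Then $f_k$ is a tree, and $f_k\to f$ uniformly.

Between neighboring representatives $p<p'$ on axis $i$, the jump of $f_k$ is at most $L(\bar p'-\bar p)+\nu_i([p,p'))$. Hence $W(f_k)\le nL+J$. Both methods are stable and they agree on each $f_k$, so they agree on $f$. ∎

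### 6.3 Learning explanations from data

Fix $n\ge2$. Let $\mathcal M$ be the class of mixed models with $\sup|f|\le1$ and $W(f)\le1$. We observe $N$ independent samples $(X,f(X)+\xi)$, with $X$ uniform on the cube and $\xi$ an independent standard Gaussian. The points $s,e$ are uniform on the cube, independent of each other and of the sample.

**Theorem 18 (Minimax rate).** *With the infimum taken over all estimators,*

$$c_nN^{-1/(n+2)}\le\inf_{\hat\Xi}\,\sup_{f\in\mathcal M}\,\mathbb E\,|\hat\Xi(s,e)-\mathrm{GIG}(f,s,e)|^2\le C_nN^{-1/(n+2)}.$$

*The upper bound is attained by applying GIG to a fitted tree.*

**Proof.** Put $k=8\lceil N^{1/(n+2)}\rceil$.

*Upper bound.* Take $f\in\mathcal M$ and a budget with $L+J\le2$. The functions $A_i(y)=Ly+\nu_i([0,y))$ are nondecreasing maps from $[0,1]$ to $[0,2]$. By (2) and Lipschitz extension, on the cube we can write

$$f(x)=g(A_1(x_1),\dots,A_n(x_n)),$$

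where $g:[0,2]^n\to[-1,1]$ is 1-Lipschitz for the $\ell_1$ norm.

Replace $A_i$ by $\lfloor kA_i\rfloor/k$, which has at most $2k$ steps of height $1/k$. Move each step to a nearest multiple of $k^{-3}$. Round the values of $g$ on the grid of mesh $1/k$ down to multiples of $1/k$. Neighboring grid values then differ by $0$ or $\pm1/k$.

The result is a tree bounded by 1, with $W\le2n$. It is within $(n+1)/k$ of $f$ outside a set of measure at most $2n/k^2$, so its $L^2$ distance from $f$ is at most $C_n/k$. Let $\mathcal T$ be the set of all trees of this form. Counting grid values and step positions gives

$$|\mathcal T|\le(2k+1)\,3^{(2k+1)^n}\,(k^3+2)^{2nk},\qquad\text{so}\qquad\log|\mathcal T|\le C_nk^n.$$

We use the standard oracle inequality for least squares (Schmidt-Hieber, 2020, Lemma 4). If $f$ and all members of a finite class $\mathcal T$ of size at least 3 are bounded by 1, then the least squares fit $\hat f\in\mathcal T$ satisfies

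$$\mathbb E\,\|\hat f-f\|_2^2\le C\Big(\min_{f'\in\mathcal T}\|f'-f\|_2^2+\frac{\log|\mathcal T|}N\Big).$$

Here the right side is at most $C_n/k^2$. Since $W(\hat f-f)\le2n+1$, Corollary 15 bounds the risk of $\mathrm{GIG}(\hat f,\cdot,\cdot)$ by $C_n/k$.

*Lower bound.* We use Assouad's hypercube of alternatives. Cut $(0,1]^n$ into $k^n$ equal cells $Q$. Let

$$f=a\sum_Q\omega_Q\mathbf 1_Q,\qquad a=\frac1{2n(k+1)},$$

where the $\omega_Q$ are independent uniform signs. Every such $f$ lies in $\mathcal M$. Given the sample, the signs remain independent.

Let $N_Q$ be the number of sample points in $Q$. The information about $\omega_Q$ is equivalent to one Gaussian observation with mean $\omega_Qa\sqrt{N_Q}$ and variance 1. Since $\mathbb E[a^2N_Q]\le1/16$, we have $a^2N_Q\le1$ with probability at least $\frac12$. The expected posterior variance of $\omega_Q$ is therefore at least $c$.

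Put $\gamma_Q=\mathrm{GIG}_1(\mathbf 1_Q,s,e)$, so that $\mathrm{GIG}_1(f,s,e)=a\sum_Q\omega_Q\gamma_Q$. The Bayes risk is then at least $ca^2\,\mathbb E\sum_Q\gamma_Q^2$.

The event $\frac12\le|v_1|<|v_2|$ has probability at least $c$. On this event, feature 1 crosses at least $k/2-1$ thresholds. Between any two of these crossings, feature 2 crosses a threshold. So at least $k/2-2\ge k/4$ cells are entered through feature 1 and left through another feature. Each such cell has $\gamma_Q=1$. The Bayes risk is at least $ca^2k\ge c_n/k$. ∎

The same estimator and the same prior show that the minimax squared error for $f$ itself is of order $N^{-2/(n+2)}$. On this class, explaining to a given accuracy takes the square of the sample size needed to predict to that accuracy, up to constants.

## 7 Discussion

### 7.1 Comparison with Shapley values

Shapley attributions are finite combinations of model values, so they are controlled at every input by the uniform distance between models. Lin et al. (2023) prove the bound $2\sqrt n\,\sup|f-g|$. Example 5 rules out any such bound for GIG. By the proof of Theorem 17, it does so for every method satisfying the first four axioms.

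Theorem 7 is the optimal substitute in mean square. It requires agreement only along the segments, where a baseline Shapley value also requires agreement at points that mix coordinates of $s$ and $e$. Ward et al. (2020) argue from experiments that avoiding such points is an advantage of GIG. Theorem 7 supplies a guarantee of this kind, and Example 6 shows its limit: agreement on the data alone is not enough in high dimension.

### 7.2 Comparison with earlier results on path integrals

The closest statistical work we know is by Wycoff (2024), who estimates the IG of a differentiable function consistently from a regression tree. That estimator uses finite differences between node means and is not GIG. Its analysis assumes splits chosen without reference to the responses. Our inequalities allow arbitrary splits and discontinuous targets, and apply to the explanation of the model actually in use.

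Lundstrom and Razaviyayn (2023) characterize IG on analytic functions and ReLU networks, and prove convergence under softplus approximation. Theorem 17 uses different axioms and includes jumps, but determines the method only almost everywhere.

The gain from averaging over directions is familiar from velocity averaging (Golse et al., 1988) and from the half derivative gained by the X-ray transform (Natterer, 1986). For Lipschitz models in a fixed dimension, those estimates already lead to a bound of the form in Corollary 15, through the Sobolev norm of order $\frac12$. That norm is infinite for a model with a jump. What is new here is the treatment of jumps, through efficiency in Lemma 11, and the absence of any dependence on dimension.

### 7.3 What is not covered

All our guarantees concern pairs with a density. They say nothing about exactly discrete features, such as unperturbed one-hot codes, for which segments can meet corners with positive probability. Hard oblique splits are also excluded. Theorem 9(b) shows that mean square credit diverges along staircase approximations to such a split, so a result for them would need a weaker measure of error.

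## 8 Summary

Two models of any mixed type with bounded budgets, whose scores agree along the paths being explained, receive nearly the same GIG explanations at most pairs. We determined the worst mean square discrepancy up to an absolute constant, in every dimension $n\ge2$. This stability singles out GIG among local methods, and it yields the optimal rate for learning explanations from data.
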